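\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lct}{\operatorname{lct}}

\title{Same Fit, Different Algorithm:\\ The Learning Coefficient Selects the Mechanism\\ Above a Sharp Data Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network can fit part of an operation table by storing it or by computing it. We determine when its Bayesian posterior does each, with no weight sharing imposed. The table is $N\times N$, its entries depend on a fixed number of hidden token classes, and at least a constant times $N\log N$ random entries are observed. For one-hidden-layer networks with any non-affine analytic activation, we prove that the zero-temperature posterior has a sharp transition when the number $n$ of observations crosses the width $H$. If $n\ge H+CN$, all but a bounded number of neurons switch off and the network is exactly right on almost all of the table. If $n\le H-CN$, it recovers no unseen entry exactly. For networks of product units we also identify the mechanism. The posterior concentrates on algorithms that compute the whole table with the fewest possible multiplications, and every other interpolator has a local learning coefficient larger by at least $N/10$. For addition modulo an odd number $p$, the selected mechanism is the Fourier algorithm and its learning coefficient is exactly $(p-1)(H+3N-5)/2$. The results concern the posterior when $N$ is large relative to the task; they do not describe training dynamics.
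\end{abstract}

\section{Introduction}

Imagine showing a network a small random part of an addition table and then drawing its weights at random, subject to fitting what it saw. It has far more parameters than data, and many of the fitting weights are wrong at every unseen entry. Will the draw add correctly? If it does, which algorithm will it use?

Singular learning theory (SLT) turns these questions into geometry. Each fitting parameter has a \emph{local learning coefficient} (LLC), which measures how fast the volume of nearby good fits shrinks as the tolerance goes to zero. The posterior moves to the parameters where this coefficient is smallest \cite{watanabe,lau}. It has been proposed that this preference reflects the structure of algorithms \cite{murfet} and underlies grokking, the passage from memorization to generalization \cite{power,cullen}. To prove such a statement one must compare a candidate algorithm with \emph{every} other fit, including those that exploit accidents of the training set. We carry out this comparison.

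\paragraph{A running example.}
The inputs are one-hot encodings of integers $a,b\le N$, and the target logits favor the label $a+b \bmod p$, with $p$ odd. The network is $\sum_{j\le H}u_j(a)v_j(b)w_j$. It is not told which integers are congruent. A lookup table fitted to $n$ entries has learning coefficient $(p-1)n/2$. We show that, for large $N$ and enough data, the Fourier algorithm inside this network has coefficient
\[
 \tfrac12(p-1)(H+3N-5),
\]
and that every other fit has a larger one. The two expressions cross at $n=H+3N-5$. The posterior changes phase within $O(N)$ of that point.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A sharp threshold for generalization.} Theorem~\ref{thm:threshold} places the transition at $n=H\pm O(N)$ for every non-affine analytic activation, including the square, tanh and GELU. The coefficient of $H$ is one, whatever the task and the number of outputs. At the threshold the network has about $2N$ parameters per example.
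\item \textbf{Selection of optimal algorithms.} For product units, Theorem~\ref{thm:mechanism} shows that the fits of smallest LLC compute the whole table with the minimum number of multiplications. This holds for every task, with no genericity or identifiability assumption.
\item \textbf{An exact answer for modular addition.} Corollary~\ref{cor:modular} gives the coefficient above and shows that the posterior uses exactly three neurons per frequency.
\end{itemize}

\paragraph{Why the unrestricted network?}
L\v{z}i\v{c}a\v{r} \cite{lzicar} shows that a lookup table and a shared cyclic rule have different learning coefficients once the perturbations allowed by each are specified. That paper leaves the choice of perturbations to outside evidence, and its results do not say which algorithm an unconstrained network uses. Here every weight is free. Congruent tokens come to share their weights, and the shared weights become Fourier modes, as a consequence of the theorem.

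\section{Partially observed tables and their posteriors}
\label{sec:setup}

Fix a nonzero \emph{task} $T:[k]\times[k]\to\R^M$. The vocabulary $[N]$ is divided into $k$ classes, each of size at least $N/(2k)$. For tokens $a,b$ we write $T(a,b)$ for the value of $T$ on their classes. For classification with $p$ labels, $\R^M$ is the space of logits modulo constants, as in \cite{lzicar}, and $M=p-1$.

A network of width $H$ computes
\begin{equation}
 f_\theta(a,b)=\sum_{j=1}^H\psi\big(u_j(a),v_j(b)\big)\,w_j,
 \qquad z_j=(u_j,v_j)\in\R^{2N},\quad w_j\in\R^M .
\end{equation}
The unit is either $\psi(u,v)=\sigma(u+v)$, with $\sigma$ real analytic on $\R$ and not affine, or the \emph{product unit} $\psi(u,v)=uv$. The first is the usual perceptron on concatenated one-hot inputs. Neuron $j$ is \emph{live} if $w_j\ne0$.

\begin{definition}[Algorithms and lifts]
An \emph{algorithm of size $r$} is a width-$r$ network on the vocabulary $[k]$ that equals $T$. Let $R$ be the smallest size, and call algorithms of size $R$ \emph{optimal}. A \emph{lift} of an algorithm places it on $r$ of the $H$ neurons, giving each token the weights of its class. The other neurons have $w_j=0$ and arbitrary $z_j$.
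\end{definition}

Algorithms exist, because the tables of single units span all scalar tables. Indeed,
\begin{equation}
 \frac{\partial^2}{\partial u(a)\,\partial v(b)}\sum_{a',b'}G_{a'b'}\,\psi\big(u(a'),v(b')\big)
 =G_{ab}\,(\partial_u\partial_v\psi)\big(u(a),v(b)\big),
 \label{eq:mixed}
\end{equation}
so for $G\ne0$ the sum is not constant on any open set. For the product unit, $R$ is the real tensor rank of $T$, that is, its bilinear complexity.

Fix $L$ so large that some optimal algorithm has all weights in $(-L,L)$. The prior is supported on $\Theta=[-L,L]^{(2N+M)H}$, where its density $\varphi$ is bounded above and below by positive constants.

The training set $\Omega\subseteq[N]^2$ contains each pair independently with probability $d/N$, and $n=|\Omega|\approx dN$. We view $\Omega$ as a bipartite graph on rows and columns, and write $\|\cdot\|_\Omega$ for the Euclidean norm over its entries. The loss $K_\Omega$ may be any function within constant factors of $\|f_\theta-T\|_\Omega^2$ on bounded sets. This includes squared error and the KL divergence between softmax outputs. The posterior at inverse temperature $t$ is
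\[
 \Pi_t(\mathrm d\theta)\propto e^{-tK_\Omega(\theta)}\varphi(\theta)\,\mathrm d\theta .
\]
It \emph{concentrates} on a set if every neighborhood of that set has mass tending to one as $t\to\infty$.

\begin{definition}[Local learning coefficient]
An \emph{interpolator} is a point $\theta^*\in\Theta$ with $K_\Omega(\theta^*)=0$. For all small neighborhoods $U$ of $\theta^*$ in Euclidean space, the volume of $\{\theta\in U:\|f_\theta-T\|_\Omega\le\eps\}$ has order $\eps^{2\lambda}$ times a nonnegative power of $\log(1/\eps)$ \cite{watanabe}. The number $\lambda=\lambda(\theta^*)$ is the LLC.
\end{definition}

The integral of $e^{-tK_\Omega}$ over $U$ then has order $t^{-\lambda}$ up to logarithms.

Constants named $C$, $C_i$, $\kappa$, $r_0$ do not depend on $N$, $H$ or $\Omega$. The letter $\Gamma$ denotes constants that may depend on these and on $\theta^*$, but not on $\eps$, $t$, or the values of parameters being varied. We write $A\lesssim B$ for $A\le\Gamma\log^\Gamma(2+1/\eps)\,B$.

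\section{Measuring the cost of spare neurons}
\label{sec:cost}

Switching a neuron off costs a factor $\eps^M$ in volume. Spare neurons could instead stay on and cancel one another on $\Omega$. This section bounds the volume of all such arrangements.

For the product unit let $\nu=2$. Otherwise choose $\nu\ge2$ so that $\sigma'',\dots,\sigma^{(\nu)}$ have no common zero on $[-2L-2,2L+2]$. Put $\kappa=1/(24\nu^2)$. For a set $B$ of neurons define
\[
 Q(B)=\eps^{-|B|}\,\Big|\bigwedge_{j\in B}w_j\Big|,\qquad Q(\emptyset)=1 .
\]
This is the volume spanned by their output weights, in units of $\eps$.

\begin{lemma}[Cancellation bound]
\label{lem:smallball}
Let $\Omega$ be any set of $n\ge1$ pairs with maximum degree $\Delta$, and let $h=6\nu^2\Delta$. Fix all output weights and disjoint, possibly empty, sets $B_1,\dots,B_h$ with $Q(B_g)>0$. Let $z_j$ range over $[-L-1,L+1]^{2N}$ for $j\in\bigcup_gB_g$, and fix the other $z_j$. Then, uniformly over tables $Y$,
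\[
 \vol\{\|f_\theta-Y\|_\Omega\le\eps\}\le\Gamma\prod_{g=1}^hQ(B_g)^{-n/h}.
\]
\end{lemma}

\paragraph{How to read the lemma.}
On a random training set $n/h\ge\kappa N$. Each of the first $h$ live neurons therefore costs $\eps^{\kappa N}$, far more than the $\eps^M$ needed to switch it off. Once $h$ neurons are live in some output direction, that direction costs the full lookup price $\eps^n$. The proof, in Appendix~\ref{app:smallball}, shows that the characteristic function of one neuron's table lies in $L^h$.

Write $f_S$ for the part of $f_\theta$ contributed by the neurons in $S$, and $\theta_S$ for their parameters.

\begin{definition}[Core]
A set $S$ is a \emph{core of exponent $D\ge0$} at $\theta^*$ if the following holds on some product neighborhood of $\theta^*$. For every $J$ disjoint from $S$, every fixed $(w_j)_{j\in J}$ and every $\eps>0$,
\begin{equation}
 P_J(\eps):=\vol\{(\theta_S,z_J):\|f_{S\cup J}-T\|_\Omega\le\eps\}
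 \lesssim\eps^D(\eps/\omega)^{\kappa N},
 \label{eq:core}
\end{equation}
where $\omega=\max(\eps,\max_{j\in J}|w_j|)$.
\end{definition}

The condition charges only for the largest output weight outside $S$. This is enough to control all the other neurons, up to nearly $n$ of them.

\begin{proposition}[Each spare neuron costs at least $M$]
\label{prop:spare}
There is $C_0=C_0(R,M,\nu)$ such that, if $n\ge H+C_0N$ and $S$ is a core of exponent $D\le(2R+1)N$ at an interpolator $\theta^*$, then
\[
 2\lambda(\theta^*)\ge D+M(H-|S|).
\]
\end{proposition}

\begin{proof}[Proof sketch]
Repeatedly remove from the spare neurons a set with the largest $Q$. If the last set removed has value $Q$, each remaining output weight is confined to volume $O(\eps^MQ)$, so together they gain at most $Q^H$. Lemma~\ref{lem:smallball} charges $Q^{-n}$ to the input weights. The margin $n-H$ pays for the removed neurons and for their interaction with the core. Appendix~\ref{app:spare} has the full proof.
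\end{proof}

\section{When does the posterior generalize?}
\label{sec:threshold}

\begin{theorem}[The threshold is the width]
\label{thm:threshold}
Fix $T$, $\psi$, $L$ and $\alpha>0$, and let $r_0=48\nu^2(R+1)$. There is $C$ such that, if $C\log N\le d\le N$, the following hold for all $H\ge R$, with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $n\ge H+CN$. Then
\[
 \frac{MH}2\le\min\lambda\le\frac{MH}2+RN,
\]
where the minimum is over all interpolators. Every interpolator with at least $r_0$ live neurons has $\lambda\ge MH/2+RN+N/10$. The posterior concentrates on interpolators with fewer than $r_0$ live neurons, and each of these equals $T$ on all but $\alpha N^2$ entries.
\item Suppose $n\le H-CN$. Then $\min\lambda=Mn/2$, the value for a lookup table. For every $(a,b)\notin\Omega$, every $t\ge1$ and every $s>0$,
\[
 \Pi_t\big(|f_\theta(a,b)-T(a,b)|\le s\big)\le\Gamma s^M .
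\]
Hence, under any weak limit of $\Pi_t$ as $t\to\infty$, the network almost surely differs from $T$ at every unseen entry.
\end{enumerate}
\end{theorem}

Since $n\approx dN$, the window between the two cases has relative size $O(1/d)$, which tends to zero.

\begin{proof}[Proof sketch]
In case (i), any $r_0$ live neurons form a core of large exponent, and Proposition~\ref{prop:spare} makes such a fit more expensive than a lift. If a network with fewer live neurons had many errors, they would fill a large rectangle, and $\Omega$ meets every large rectangle. In case (ii), the training outputs and one unseen output have a bounded joint density under the prior. See Appendix~\ref{app:threshold}.
\end{proof}

\section{Which mechanism is selected?}
\label{sec:mechanism}

For product units the LLC detects a single unnecessary multiplication. Given an optimal algorithm $\theta_0$, let $\lambda_0(\theta_0)$ be its LLC as a width-$R$ network on the complete $k\times k$ table. It does not depend on $N$, $H$ or $\Omega$, and $2\lambda_0$ is at most the number of parameters, $(2k+M)R$.

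\begin{theorem}[Selection of optimal algorithms]
\label{thm:mechanism}
Let $\psi(u,v)=uv$ and fix $T$ and $L$. There is $C$ such that, if $C\log N\le d\le N$, the following hold for all $H$ with $R\le H\le n-CN$, with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At every lift in $\Theta$ of an optimal algorithm $\theta_0$,
\begin{equation}
 \lambda=R(N-k)+\frac{M(H-R)}2+\lambda_0(\theta_0)\le\frac{MH}2+RN .
 \label{eq:exact}
\end{equation}
\item At every other interpolator, $\lambda\ge MH/2+RN+N/10$.
\end{enumerate}
The posterior therefore concentrates on lifts of optimal algorithms. These have exactly $R$ live neurons and equal $T$ on all $N^2$ entries.
\end{theorem}

The architecture does not force this outcome. If $L\ge1$ and $H\ge MN$, the network represents every table with coordinates in $[-L,L]$, using one neuron per row and output coordinate.

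\begin{proof}[Proof sketch]
By Theorem~\ref{thm:threshold} only fits with few live neurons matter. We match almost every row to an adjacent column and condition on the unmatched tokens. The weights of each matched pair must then satisfy at least $2R$ linear constraints. If more than $R$ neurons are live, an elimination argument finds one further constraint, linear or bilinear, for every pair. This gives a core of exponent $(2R+\frac14)N$. If exactly $R$ are live, expansion of $\Omega$ forces the fit to be a lift, and the same matching gives a core with the exact exponent. The details are in Appendix~\ref{app:mechanism}.
\end{proof}

\begin{example}[Fast matrix multiplication]
Let $T$ be the multiplication table of the symmetric group $S_3$, with one-hot logits taken modulo constants. Its rank is that of the algebra $\R\times\mathrm{Mat}_2(\R)$. Multiplying the matrices in the ordinary way gives an algorithm of size $9$. The rank is $8$, by Strassen's algorithm \cite{strassen} and the Alder--Strassen lower bound of twice the dimension minus the number of maximal two-sided ideals \cite{alder}. The posterior thus uses eight live neurons, achieving Strassen's saving.
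\end{example}

\section{Modular addition: lookup versus the Fourier algorithm}
\label{sec:modular}

Let $p\ge3$ be odd, let the classes be the residues modulo $p$, and let $T(a,b)=\beta e_{a+b\bmod p}$ modulo constants, with $\beta>0$. These are the logits of the softened target in \cite{lzicar}. For $1\le\ell\le(p-1)/2$, say that a function has \emph{frequency $\ell$} if it is a linear combination of $\cos(2\pi\ell x/p)$ and $\sin(2\pi\ell x/p)$.

\begin{corollary}[The posterior selects the Fourier algorithm]
\label{cor:modular}
In the setting of Theorem~\ref{thm:mechanism}, the interpolators of smallest LLC are exactly the lifts of optimal algorithms. Each has $3(p-1)/2$ live neurons, three for every frequency $\ell$, and $u_j$, $v_j$, $w_j$ all have frequency $\ell$ for these three. Their LLC is
\[
 \lambda=\frac{(p-1)(H+3N-5)}2 .
\]
Every other interpolator has an LLC larger by at least $N/10$.
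\end{corollary}

Appendix~\ref{app:modular} classifies the optimal algorithms and computes $\lambda_0$. The formula is independent of $n$. For a fixed width $H\gg N\log N$, the learning coefficient first grows like that of a lookup table as entries are revealed, and then stops growing near $n=H$.

\section{Related work}

\paragraph{Learning coefficients and grokking.}
The comparison of lookup and shared mechanisms in \cite{lzicar} is our starting point. Cullen et al.\ \cite{cullen} interpret grokking as a competition between basins of different LLC. They compute the coefficient of quadratic networks at generic points of a secant variety and in fixed-feature approximations. Graziani \cite{graziani} computes it for polynomial networks at parameters of maximal Jacobian rank. Upper bounds are known for overparameterized analytic networks \cite{kurumadani} and for tensor decomposition \cite{yoshidaW}. Showing that a mechanism is selected also requires lower bounds at all competing singular fits of the sampled loss, which is what we supply. Rubin et al.\ \cite{rubin} describe a Bayesian grokking transition using mean-field methods.

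\paragraph{Random interpolators.}
Buzaglo et al.\ \cite{buzaglo} prove that random interpolating networks with quantized weights generalize when a narrow teacher exists. Their observation that spare neurons are cheap to switch off also gives our upper bound on $\min\lambda$. Yoshida, Ishikawa and Imaizumi \cite{yoshidaII} give a sufficient sample size for zero error in terms of the dimension of the teacher-equivalent parameters. Alexander et al.\ \cite{alexander} show that random interpolation deteriorates with width in matrix factorization. Theorem~\ref{thm:threshold} gives matching conditions for success and failure, and Theorem~\ref{thm:mechanism} identifies the implementation that results.

\paragraph{Fourier circuits and bilinear complexity.}
Fourier features were found in trained networks by Nanda et al.\ \cite{nanda}. Morwani et al.\ \cite{morwani} derive them from margin maximization on the full table, and Mohamadi et al.\ \cite{mohamadi} prove generalization from part of the table under a norm bound. Product-unit networks for this task appear in \cite{yarotsky}. The rank of cyclic convolution and the structure of its optimal algorithms go back to Winograd \cite{winograd}. We include a short derivation from \cite{lovitz} for completeness.

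\paragraph{Methods.}
Bounding small-ball probabilities by characteristic functions and H\"older's inequality is the classical method of Esseen and Hal\'asz \cite{halasz}. Degenerating a system of equations indexed by a graph follows Aizenbud and Avni \cite{aizenbud}. Glazer and Hendel \cite{glazer} show that repeated convolution removes bad singularities. We need the number of convolutions to be linear in the degree of the graph.

\section{Limitations}

The task is fixed while the vocabulary grows, so the common benchmark with $N=p$ is not covered. The limit $t\to\infty$ is taken at fixed $N$, and we do not estimate how large $t$ must be or how long a sampler takes to reach equilibrium. Theorem~\ref{thm:threshold}(ii) concerns exact recovery of outputs and does not bound classification accuracy. The mechanism is identified exactly only for product units. The prior has bounded support, and ReLU and deeper networks are outside the argument.

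\section{Conclusion}

On these tasks the singular geometry of an unrestricted network decides whether it generalizes, and the deciding quantity is the number of examples per neuron. For product units it also decides how: the posterior uses as few multiplications as the task allows. The main open case is that of a task as large as its vocabulary.

\appendix

\section{Proof of the cancellation bound}
\label{app:smallball}

\paragraph{Cited tools.}
For a tuple $F$ of holomorphic germs vanishing at $0$, let $\lct(F)$ be the supremum of those $c$ for which $|F|^{-2c}$ is integrable near $0$. It depends only on the ideal generated by $F$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Give the variables positive weights. Replacing each entry of $F$ by its part of lowest weight does not increase $\lct$. This is semicontinuity \cite{dk}, applied to weighted rescalings of $F$.
\item $\lct(F,F')\le\lct(F)+\lct(F')$, and $\lct(F')$ is at most the number of entries of $F'$ \cite{dk}.
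\item If $F$ has real coefficients, the real volume of $\{|F|\le\eps\}$ near $0$ is $\lesssim\eps^{\lct(F)}$. This holds because the real threshold is at least the complex one \cite{saito,watanabe}.
\item Consider a compact family of smooth real phases $\phi$, each having a nonzero derivative of order between $1$ and $m$ at every point of the support of $g\in C_c^\infty$. Then $\int e^{i\tau\phi}g=O(\tau^{-1/m})$ uniformly \cite[Ch.~VIII]{stein}.
\item If $X_a\ge0$ are functions of independent variables, and each variable enters at most $\Delta$ of them, then $\E\prod_aX_a\le\prod_a(\E X_a^\Delta)^{1/\Delta}$ \cite{finner}.
\end{enumerate}

Write $\Phi(z)=(\psi(u(a),v(b)))_{(a,b)\in\Omega}\in\R^n$ for $z=(u,v)$.

\begin{lemma}
\label{lem:integrable}
For each $z^0\in[-L-1,L+1]^{2N}$ there is a smooth compactly supported probability density $g$ with $g(z^0)>0$ such that $\chi(G)=\int e^{i\langle G,\Phi(z)\rangle}g(z)\,\mathrm dz$ belongs to $L^h(\R^n)$.
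\end{lemma}

\begin{proof}
Take disjoint index sets $J_0,J_1,J_2$ with $|J_1|=|J_2|=2\nu^2+1$ and $|J_0|\in\{\nu\Delta,\nu\Delta+1\}$ even. Their total size $h_0$ is even, and $h_0+1\le h$. Choose signs $s_j$, half of them positive, and set
\[
 F_{ab}=\sum_js_j\,\psi\big(u^0(a)+x_{aj},\,v^0(b)+y_{bj}\big),\qquad(a,b)\in\Omega .
\]
We first prove $\lct(F)\ge n$.

\emph{Step 1: degeneration.} Adjoin to $F$ the $2N\nu$ power sums $\sum_js_jx_{aj}^i$ and $\sum_js_jy_{bj}^i$, $1\le i\le\nu$. By (F2) it suffices to show that the enlarged tuple has threshold at least $n+2N\nu$. Subtract multiples of the power sums from $F_{ab}$ to remove all terms of degree at most $\nu$ in $x$ alone or $y$ alone. The mixed terms of lowest degree in $F_{ab}$ have some degree $\nu_{ab}\in[2,\nu]$, and they include $x_{aj}y_{bj}^{\nu_{ab}-1}$ with nonzero coefficient.

Let $\eta=1/(2\nu+4)$. Give $(x_{aj},y_{bj})$ the weights $(1+\eta,1)$ for $j\in J_0$, the weights $(1-\eta,2\nu)$ for $j\in J_1$, and the weights $(2\nu,1-\eta)$ for $j\in J_2$. The remaining unmixed terms of $F_{ab}$ have weight at least $(\nu+1)(1-\eta)>\nu+\eta$. Mixed terms from $J_1\cup J_2$ have weight above $2\nu$. Up to nonzero constants, the parts of lowest weight are therefore
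\begin{equation}
 \sum_{j\in J_0}s_jx_{aj}y_{bj}^{\nu_{ab}-1},\qquad
 \sum_{j\in J_1}s_jx_{aj}^i,\qquad
 \sum_{j\in J_2}s_jy_{bj}^i .
 \label{eq:limit}
\end{equation}
By (F1) it suffices to find a law for the complex variables, with density bounded below near $0$, under which the $n+2N\nu$ quantities \eqref{eq:limit} have a bounded joint density. The three families use disjoint variables, so we treat them separately.

\emph{Step 2: the power sums.} Let $x\in\C$ have a smooth compactly supported density that is positive at $0$. By (F4), the characteristic function of $(x,\dots,x^\nu)\in\R^{2\nu}$ is $O(|\xi|^{-1/\nu})$. A product of $2\nu^2+1$ such functions is integrable. So the power sums of each row, and of each column, have a bounded density, and these blocks are independent.

\emph{Step 3: the mixed sums.} Take the $x_{aj}$ standard complex Gaussian and the $y_{bj}$ uniform on the unit disc. Let $A_a$ be the matrix $(y_{bj}^{\nu_{ab}-1})$, indexed by the neighbors $b$ of $a$ and by $j\in J_0$. Given $y$, the sums belonging to different $a$ are independent Gaussian vectors, and their joint density is at most $\prod_a\det(A_aA_a^*)^{-1}$. By (F5) it is enough to show $\E\det(A_aA_a^*)^{-\Delta}<\infty$.

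The entries of $A_a$ are independent. The determinant is the product of the squared distances from each row to the span of the earlier rows. Fix such a span, of dimension $q<\Delta$. By choosing a largest minor, write it as a graph over $q$ coordinates with coefficients of modulus at most one. Given those coordinates of the next row, distance at most $\tau$ confines each other coordinate to a disc of radius $(q+1)\tau$. For $\tau\le1$ this has probability $O(\tau^{2(|J_0|-q)/(\nu-1)})$. The exponent exceeds $2\Delta$, because $|J_0|\ge\nu\Delta$. Each distance thus has a bounded conditional moment of order $-2\Delta$. This proves $\lct(F)\ge n$.

\emph{Step 4: integrability.} Choose $g$ supported close enough to $z^0$ for (F3) to apply. Draw the $h_0$ neurons independently from $g$, and let $G$ be standard Gaussian. Then
\[
 \E|\chi(G/\eps)|^{h_0}=\E\,e^{-|F|^2/2\eps^2}\lesssim\eps^n .
\]
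So $\int_{|G|\le\tau}|\chi|^{h_0}$ grows at most like a power of $\log\tau$. By \eqref{eq:mixed}, analyticity and compactness, (F4) applies to the phases $\langle G,\Phi\rangle$ with $|G|=1$. Hence $|\chi(G)|=O(|G|^{-1/m})$ for some $m$. Summing over dyadic shells gives $\chi\in L^{h_0+1}$, and $|\chi|\le1$ gives $\chi\in L^h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Finitely many of the densities from Lemma~\ref{lem:integrable} have a sum bounded below on the cube. We may therefore replace volume by probability, with the $z_j$ independent and with characteristic functions $\chi_j\in L^h$. Let $G$ be a standard Gaussian $n\times M$ matrix. Since $\mathbf 1[|x|\le\eps]\le e^{1/2}\,\E e^{i\langle G,x\rangle/\eps}$, the probability is at most
\[
 e^{1/2}\,\E\prod_g\prod_{j\in B_g}|\chi_j(Gw_j/\eps)|
 \le e^{1/2}\prod_g\Big(\E\prod_{j\in B_g}|\chi_j(Gw_j/\eps)|^h\Big)^{1/h}.
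\]
The Gaussian vector $(Gw_j/\eps)_{j\in B_g}$ has density at most $Q(B_g)^{-n}$. The expectation for $B_g$ is thus at most $Q(B_g)^{-n}\prod_{j\in B_g}\|\chi_j\|_h^h$.
\end{proof}

\section{Proof of the spare-neuron proposition}
\label{app:spare}

Fix the output weights outside $S$. Choose $B_1,\dots,B_{2h}$ in turn, each maximizing $Q$ among sets of neurons outside $S$ and the earlier sets. The empty set is allowed. Write $Q_g=Q(B_g)$ and $q_g=\log Q_g$, so that $q_1\ge\dots\ge q_{2h}\ge0$. Maximality has two consequences.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every neuron available at step $g$ has $|w_j|\le\eps Q_g$, because singletons are candidates.
\item Given the weights of $B_{2h}$, each weight never chosen lies in a set of volume at most $(2\eps)^MQ_{2h}$. To see this, write $w_j=\sum_{i\in B_{2h}}c_iw_i+w^\perp$, with $w^\perp$ orthogonal to the $w_i$. Exchanging $i$ for $j$ shows $|c_i|\le1$, and adding $j$ shows $|w^\perp|\le\eps$.
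\end{enumerate}

\paragraph{Three estimates for the other parameters.}
Write $P_{S^c}(\eps)=\eps^De^{-X}$; we may assume it is positive. Let $\omega$ be as in \eqref{eq:core} for $J=S^c$, and set
\[
 s=\log(\omega/\eps)\ge0,\qquad A=\frac nh\sum_{g\le h}q_g .
\]
The symbols $\preceq$ and $\succeq$ denote inequalities up to an additive $\Gamma\log\log(1/\eps)$, for small $\eps$. First, \eqref{eq:core} says
\begin{equation}
 X\succeq\kappa Ns .
 \label{eq:x1}
\end{equation}
Second, a fit within $\eps$ forces $\|f_S-T\|_\Omega\le\Gamma\omega$. By \eqref{eq:core} with $J=\emptyset$, this confines $\theta_S$ to volume $\lesssim\omega^D$. For each such $\theta_S$, apply Lemma~\ref{lem:smallball} to $B_1,\dots,B_h$. This gives
\begin{equation}
 X\succeq A-Ds .
 \label{eq:x2}
\end{equation}
Third, let $J=B_1\cup\dots\cup B_h$. By (a), a fit within $\eps$ forces $\|f_{S\cup J}-T\|_\Omega\le\Gamma\eps Q_h$. By \eqref{eq:core}, this confines $(\theta_S,z_J)$ to volume $\lesssim(\eps Q_h)^D$. For each such point, apply Lemma~\ref{lem:smallball} to $B_{h+1},\dots,B_{2h}$. This gives
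\begin{equation}
 X\succeq nq_{2h}-Dq_h .
 \label{eq:x3}
\end{equation}

\paragraph{Combining them.}
By \eqref{eq:x1} and \eqref{eq:x2}, $X\succeq0$ and $A\preceq C_1X$, where $C_1=1+(2R+1)/\kappa$. Monotonicity gives $q_h\le A/n$ and $\sum_{g\le2h}q_g\le2hA/n$. Using \eqref{eq:x3} and $H\le n$,
\[
 Hq_{2h}+M^2\sum_{g\le2h}q_g\preceq\frac{HX+(D+2M^2h)A}n\preceq\frac{H+C_1(D+2M^2h)}n\,X .
\]
Take $C_0=C_1(2R+1+12\nu^2M^2)$. Since $h\le6\nu^2N$, the last fraction is at most one. Hence
\begin{equation}
 P_{S^c}(\eps)\lesssim\eps^D\,Q_{2h}^{-H}\prod_{g\le2h}Q_g^{-M^2}.
 \label{eq:conditional}
\end{equation}

\paragraph{Integrating the output weights.}
Partition the possible weights according to the sets $B_g$ and the dyadic sizes of the $Q_g$. Since $1\le Q_g\le\Gamma\eps^{-M}$, the number of cells is $\lesssim1$. Each $B_g$ has at most $M$ elements, so by (a) and (b) a cell has volume at most
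\[
 \Gamma\,\eps^{M(H-|S|)}\,Q_{2h}^{H}\prod_{g\le2h}Q_g^{M^2}.
\]
Multiplying by \eqref{eq:conditional} and summing, the fits within $\eps$ have volume $\lesssim\eps^{D+M(H-|S|)}$. \qed

\section{Proof of the threshold theorem}
\label{app:threshold}

\paragraph{The training graph.}
Let $\gamma=1/(24k(R+1))$ and fix $\delta>0$. For $C$ large, the following hold with probability tending to one.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $n\ge dN/2$ and $\Delta\le2d$. Hence $n/h\ge\kappa N$ and $h\ge r_0$.
\item Any set of at least $\delta N$ rows is joined by an edge to any set of at least $\delta N$ columns.
\item Every vertex has at least $d/(4k)$ neighbors in each class. The subgraph between any row class and any column class is connected.
\item Every set of $s$ vertices, $1\le s\le2\gamma N$, spans fewer than $sd/(8k)$ edges.
\end{enumerate}
Properties (G1) and (G3) follow from Chernoff's bound and the standard connectivity threshold for random bipartite graphs. Property (G2) fails with probability at most $4^Ne^{-\delta^2dN}$. For (G4), we have $2eks/N\le1/2$, so the failure probability is at most
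\[
 \sum_s\Big(\frac{2eN}s\Big)^s\Big(\frac{2eks}N\Big)^{sd/8k}\le\sum_{s\ge1}\big(8e^2k\,2^{-d/8k}\big)^s\longrightarrow0 .
\]
From here on the arguments are deterministic, and $N$ is large.

\paragraph{Coefficients in case (i).}
Start from a lift of an optimal algorithm in the interior of $\Theta$. Move the parameters of the live neurons and all output weights by at most $\eps$, and let the other input weights vary freely. The error is at most $\Gamma\eps$. So at this point
\begin{equation}
 2\lambda\le(2N+M)R+M(H-R)=MH+2RN ,
 \label{eq:upper}
\end{equation}
and the normalizing constant of $\Pi_t$ is at least $t^{-MH/2-RN}/\Gamma$ for $t\ge1$.

At any interpolator, the empty set is a core of exponent $0$. This is trivial when $\omega=\eps$, and otherwise it follows from Lemma~\ref{lem:smallball} applied to one singleton $\{j\}$ with $|w_j|=\omega$. Proposition~\ref{prop:spare} gives $2\lambda\ge MH$.

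Now let $S$ consist of $r_0$ live neurons. Their output weights are bounded away from zero near $\theta^*$. Lemma~\ref{lem:smallball} applied to these $r_0$ singletons gives $P_J(\eps)\le\Gamma\eps^{r_0\kappa N}=\Gamma\eps^{(2R+2)N}$. So $S$ is a core of exponent $(2R+1)N$, and
\[
 2\lambda\ge MH+(2R+1)N-Mr_0\ge MH+2RN+N/5 .
\]

Remove from $\Theta$ an open neighborhood of the interpolators with fewer than $r_0$ live neurons. What remains is compact. It is covered by finitely many sets on which either the loss is bounded below or the last estimate applies. Comparing with \eqref{eq:upper}, its posterior mass is at most $t^{-N/10}$ up to constants and logarithms. This proves concentration.

\paragraph{Few live neurons make few errors.}
We use \cite[Proposition 4.1]{chernikov} for the o-minimal structure $\R_{\rm an}$ of restricted analytic functions. It states that for every definable relation $\mathcal E$ and every $\alpha>0$ there is $\delta>0$ with the following property. If $\mu,\mu'$ are finitely supported probability measures with $(\mu\times\mu')(\mathcal E)\ge\alpha$, then $\mathcal E$ contains a product $A\times A'$ with $\mu(A),\mu'(A')\ge\delta$.

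Let $\mathcal E$ relate $(x,w_1,\dots,w_{r_0},c)$ to $(y,c')$ when
\[
 \sum_{j\le r_0}\psi(x_j,y_j)w_j\ne T(c,c'),
\]
where $c,c'\in[k]$ and all other coordinates lie in $[-L,L]$. This relation is definable and does not depend on $N$ or $H$. A network with fewer than $r_0$ live neurons sends each row and each column to such a tuple. Let $\mu,\mu'$ be the images of the uniform measure. If the network is wrong on at least $\alpha N^2$ entries, it is wrong on a whole rectangle with sides at least $\delta N$. By (G2) it is then not an interpolator. This completes case (i).

\paragraph{Case (ii).}
Let $\Omega'$ be $\Omega$ or $\Omega\cup\{(a,b)\}$. Let $n'=|\Omega'|$, and let $h\le6\nu^2N$ be the number in Lemma~\ref{lem:smallball} for $\Omega'$. For $C$ large we have $H-hM>n'$.

Choose disjoint sets $B_1,\dots,B_h$ of exactly $M$ neurons in turn, each maximizing the absolute determinant of its output weights. Let $V$ be the last, and smallest, of these determinants. It is positive almost surely. By Lemma~\ref{lem:smallball}, given the output weights, the event $\|f_\theta-Y\|_{\Omega'}\le\eps$ has prior probability at most $\Gamma\eps^{Mn'}V^{-n'}$. As in Appendix~\ref{app:spare}(b), every weight not chosen lies in a parallelepiped of volume $2^MV$ determined by $B_h$. Summing over the possible sets $B_g$ gives $\Pr(V\le\tau)\le\Gamma\tau^{H-hM}$, so $\E V^{-n'}<\infty$.

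Every ball of radius $\eps$ in $\R^{Mn'}$ thus has probability at most $\Gamma\eps^{Mn'}$. In other words, the outputs on $\Omega'$ have a bounded density under the prior. The same argument applies to Lebesgue measure on the cube with $L+1$ in place of $L$, so $\lambda\ge Mn/2$ at every interpolator. The density bound also gives
\[
 \int_{|f_\theta(a,b)-T(a,b)|\le s}e^{-tK_\Omega}\varphi\,\mathrm d\theta\le\Gamma s^Mt^{-Mn/2}.
\]

Finally, take an interior lift whose $H-R\ge n$ switched-off neurons have vectors $\Phi(z_j)$ spanning $\R^n$. This is possible by \eqref{eq:mixed}. At this point the map from parameters to training outputs is a submersion. Hence $\lambda=Mn/2$ there, and the normalizing constant is at least $t^{-Mn/2}/\Gamma$. Dividing proves (ii). \qed

\section{Proof of the selection theorem}
\label{app:mechanism}

Throughout, $\psi(u,v)=uv$. We use one elementary estimate. For bounded $c\ne0$ and arbitrary $c_1,c_2,c_3$, inside a fixed square,
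\begin{equation}
 \vol\{(\xi,\eta):|c\,\xi\eta+c_1\xi+c_2\eta+c_3|\le\eps\}\lesssim\eps/|c| .
 \label{eq:hyperbola}
\end{equation}
It follows by integrating $\min(\Gamma,2\eps/|c\eta+c_1|)$ over $\eta$.

\subsection{An unnecessary multiplication gives an extra constraint}

\begin{lemma}
\label{lem:extra}
Let $T=\sum_{j=1}^ru_j\otimes v_j\otimes w_j$ with all $w_j\ne0$. Put
\[
 \mathcal X=\Big\{x\in\R^r:\sum_jx_j\,v_j\otimes w_j=0\Big\},\qquad
 \mathcal Y=\Big\{y\in\R^r:\sum_jy_j\,u_j\otimes w_j=0\Big\}.
\]
Both spaces have codimension at least $R$. In particular, both vanish if $r=R$. If $r>R$ and both have codimension exactly $R$, then $\sum_jx_jy_jw_j\ne0$ for some $x\in\mathcal X$ and $y\in\mathcal Y$.
\end{lemma}

\begin{proof}
Let $I$ index a basis among the tensors $v_j\otimes w_j$. For $j\notin I$ let $x^j\in\mathcal X$ be supported on $I\cup\{j\}$ with $x^j_j=1$. Substitution gives
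\[
 T=\sum_{i\in I}\tilde u_i\otimes v_i\otimes w_i,\qquad\tilde u_i=u_i-\sum_{j\notin I}x^j_iu_j .
\]
So $\operatorname{codim}\mathcal X=|I|\ge R$, and the same argument applies to $\mathcal Y$.

Suppose that both codimensions equal $R<r$ and that $\sum_jx_jy_jw_j$ vanishes on $\mathcal X\times\mathcal Y$. The new decomposition has $R$ terms, so the $\tilde u_i\otimes w_i$ are independent by the first part. For $y\in\mathcal Y$ and $j\notin I$ we have $\sum_{i\in I}x^j_iy_iw_i=-y_jw_j$. Therefore
\[
 \sum_{i\in I}y_i\,\tilde u_i\otimes w_i=\sum_{i\in I}y_i\,u_i\otimes w_i+\sum_{j\notin I}y_j\,u_j\otimes w_j=0,
\]
and $y$ vanishes on $I$. Comparing dimensions, $\mathcal Y$ consists of all vectors that vanish on $I$. Taking $x=x^j$ and $y=e_j$ for some $j\notin I$ gives $w_j=0$, a contradiction.
\end{proof}

\subsection{A correct rectangle and a matching}

Apply Theorem~\ref{thm:threshold} with $\alpha=(\gamma/(r_0+k))^2$, and take $\delta\le\gamma/(4k)$ in (G2). It remains to treat an interpolator $\theta^*$ whose set $S$ of live neurons has size $r<r_0$. Write $x_a=(u_j(a))_{j\in S}$ and $y_b=(v_j(b))_{j\in S}$.

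Let $A$ be the set of rows with at most $\sqrt\alpha N$ errors. It omits at most $\sqrt\alpha N\le\gamma N$ rows. The rows of $f_{\theta^*}-T$ span a space of dimension at most $r_0+k$. Choosing a basis among the rows in $A$ shows that all their errors lie in at most $\gamma N$ columns. Let $A'$ be the set of the other columns. Then $f_{\theta^*}=T$ on $A\times A'$. Both sets meet every class, so $r\ge R$.

In each class choose $\lceil\delta N\rceil$ \emph{anchor} rows from $A$ and as many anchor columns from $A'$. By (G2), all but $k\delta N$ rows have an anchor neighbor in every class, and likewise for columns. Among the non-anchor vertices of $A$ and $A'$ with this property, take a maximal matching. By (G2) it leaves fewer than $\delta N$ of them unmatched on one side. Its size $P$ therefore satisfies
\begin{equation}
 P\ge N-\gamma N-3k\delta N-k\ge(1-2\gamma)N,\qquad(2R+1)P\ge(2R+\tfrac12)N .
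 \label{eq:matching}
\end{equation}

Assign $2k+1$ edges to each matched pair $(a,b)$: the edge $(a,b)$, one edge from $a$ to an anchor in each class, and one edge from $b$ to an anchor in each class. These edges touch no other matched vertex. The $2k$ anchors involved span a $k\times k$ table inside $A\times A'$, on which the live neurons of $\theta^*$ form an algorithm.

\subsection{More than $R$ live neurons}

Suppose $r>R$. Fix all parameters near $\theta^*$ except $x_a$ and $y_b$ for matched pairs $(a,b)$. The outputs on the anchor edges of $a$ are affine in $x_a$, and those of $b$ are affine in $y_b$. At $\theta^*$, the kernels of their linear parts are the spaces $\mathcal X$ and $\mathcal Y$ of Lemma~\ref{lem:extra} for the algorithm on these anchors. We claim that fitting the assigned edges within $\eps$ confines $(x_a,y_b)$ to volume $\lesssim\eps^{2R+1}$, whatever the neurons outside $S$ contribute.

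If the two codimensions sum to at least $2R+1$, there are $2R+1$ scalar equations with independent linear parts. They stay uniformly independent near $\theta^*$, and the claim follows.

Otherwise choose $R$ independent equations for $x_a$ and $R$ for $y_b$, and complete their linear parts to coordinate systems. These $2R$ coordinates are confined to intervals of length $2\eps$. At $\theta^*$, the other coordinate directions span $\mathcal X$ and $\mathcal Y$. By Lemma~\ref{lem:extra}, some output coordinate on the edge $(a,b)$ contains a term $c\,\xi\eta$ in two of the other coordinates, with $c\ne0$. By continuity $c$ is bounded away from zero near $\theta^*$. Now \eqref{eq:hyperbola} supplies the last factor of $\eps$.

Multiplying over the pairs and using \eqref{eq:matching} gives $P_J(\eps)\lesssim\eps^{(2R+1/2)N}$. Since $\kappa\le1/4$, the set $S$ is a core of exponent $(2R+\frac14)N$. Proposition~\ref{prop:spare} gives
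\[
 2\lambda(\theta^*)\ge MH+2RN+N/4-Mr_0\ge MH+2RN+N/5 .
\]

\subsection{Exactly $R$ live neurons: the fit is a lift}

Suppose $r=R$. Choose one anchor row and one anchor column from each class as \emph{representatives}. They carry an optimal algorithm $\theta_0$, with row vectors $\bar x_c$ and column vectors $\bar y_c$ for $c\in[k]$. Define
\[
 \Lambda_c\,x=\sum_{j\in S}x_j\bar y_{c,j}w_j,\qquad\Lambda'_c\,y=\sum_{j\in S}\bar x_{c,j}y_jw_j .
\]
By Lemma~\ref{lem:extra},
\begin{equation}
 \bigcap_c\ker\Lambda_c=\bigcap_c\ker\Lambda'_c=0 .
 \label{eq:injective}
\end{equation}

Call a vertex \emph{deviant} if its vector differs from that of its representative. No vertex of $A$ or $A'$ is deviant, by \eqref{eq:injective}. So the number $s$ of deviant vertices is at most $2\gamma N$. Again by \eqref{eq:injective}, a vertex with a non-deviant neighbor in every class is not deviant. By (G3), each deviant vertex thus has at least $d/(4k)$ deviant neighbors. The deviant vertices span at least $sd/(8k)$ edges, and (G4) forces $s=0$. Hence $\theta^*$ is a lift of $\theta_0$. This completes the proof of part (ii).

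\subsection{Exactly $R$ live neurons: the coefficient}

Let $\theta_S$ vary near this lift. Use as coordinates the small network $(\bar x,\bar y,w_S)$ on the representatives, together with the deviations $\dot x_a$, $\dot y_b$ of all other vertices from their representatives. Let $E$ be the $k\times k$ error table of the small network. For $a$ in class $c$ and $b$ in class $c'$,
\[
 f_S(a,b)-T(a,b)=E(c,c')+\Lambda_{c'}\dot x_a+\Lambda'_c\dot y_b+O(|\dot x_a||\dot y_b|).
\]
At $\theta^*$, the linear part on $\Omega$ is an injective function of $(E,\dot x,\dot y)$. Indeed, if it vanishes, connectivity in (G3) makes $\Lambda_{c'}\dot x_a$ constant on each row class. The constant is zero because the representative has no deviation. By \eqref{eq:injective}, $\dot x=0$. In the same way $\dot y=0$, and then $E=0$. By continuity, near $\theta^*$,
\begin{equation}
 \|f_S-T\|_\Omega\ \text{ is within constant factors of }\ |E|+|\dot x|+|\dot y| .
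 \label{eq:comparable}
\end{equation}
Put $D=2R(N-k)+2\lambda_0$. Then $D\le2RN+MR\le(2R+\frac14)N$. By \eqref{eq:comparable}, the set where $\|f_S-T\|_\Omega\le\eps$ has volume exponent $D$. Keeping the other output weights below $\eps$ gives $2\lambda\le D+M(H-R)$.

For the reverse inequality we show that $S$ is a core of exponent $D$. Fix $J$ and its output weights. If $\|f_{S\cup J}-T\|_\Omega\le\eps$, then $\|f_S-T\|_\Omega\le\Gamma\omega$. By \eqref{eq:comparable}, the small network lies in a set of volume $\lesssim\omega^{2\lambda_0}$ and every deviation is at most $\Gamma\omega$. This proves \eqref{eq:core} when $\omega=\eps$.

Otherwise pick $j\in J$ with $|w_j|=\omega$. Since $w_j=0$ at $\theta^*$, we can make $\omega$ small by shrinking the neighborhood. Fix all parameters except $x_a$, $y_b$, $\xi=u_j(a)$ and $\eta=v_j(b)$ for matched pairs $(a,b)$. For one pair, solve $R$ independent anchor equations on each side:
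\[
 x_a=x^\circ+\xi x'+x'',\qquad y_b=y^\circ+\eta y'+y''.
\]
Here $x^\circ,x',y^\circ,y'$ depend only on the fixed parameters, $|x'|,|y'|\le\Gamma\omega$, and a fit within $\eps$ requires $|x''|,|y''|\le\Gamma\eps$. For fixed $x'',y''$, the output on $(a,b)$ is affine in each of $\xi$ and $\eta$. Its coefficient of $\xi\eta$ is
\[
 w_j+\sum_{i\in S}x'_iy'_iw_i=w_j+O(\omega^2),
\]
which has norm at least $\omega/2$. By \eqref{eq:hyperbola}, the variables of the pair are confined to volume $\lesssim\eps^{2R+1}/\omega$.

On each side, $N-k-P$ vertices are neither matched nor representatives. Altogether,
\[
 P_J(\eps)\lesssim\omega^{2\lambda_0+2R(N-k-P)}\Big(\frac{\eps^{2R+1}}\omega\Big)^P
 =\omega^D\Big(\frac\eps\omega\Big)^{(2R+1)P}\le\eps^D\Big(\frac\eps\omega\Big)^{\kappa N},
\]
because $(2R+1)P\ge D+\kappa N$ by \eqref{eq:matching}. Proposition~\ref{prop:spare} now gives $2\lambda\ge D+M(H-R)$, which proves \eqref{eq:exact}. Concentration follows from the gap by the compactness argument of Appendix~\ref{app:threshold}. \qed

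\section{Modular-addition derivations}
\label{app:modular}

Let $m=(p-1)/2$. Modulo constant logits, and over $\C$,
\[
 T=\frac\beta p\sum_{\zeta\ne1}\zeta\otimes\zeta\otimes\bar\zeta ,
\]
where $\zeta$ runs over the nontrivial characters of $\mathbb Z_p$. Each conjugate pair of terms is one complex multiplication, which takes three real ones. So $R\le3m$.

\paragraph{Optimal algorithms.}
Call a multiset of vectors \emph{connected} if it cannot be split into two nonempty parts whose spans meet only in zero. By \cite[Corollary 10]{lovitz}, a connected multiset of at least two nonzero product tensors, whose three sets of factors span spaces of dimensions $d_1,d_2,d_3$, has at least $d_1+d_2+d_3-1$ elements.

Take the $R$ real terms of an optimal algorithm together with the negatives of the $2m$ character terms. They sum to zero. The spans of the connected components form a direct sum, so each component also sums to zero. Each component contains a real term, since the character terms are independent. It is therefore stable under conjugation. Each also contains a character term, since otherwise its real terms could be deleted from the algorithm.

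Suppose a component has $q$ real terms and $2i\ge2$ character terms. Then $d_1,d_2,d_3\ge2i$, so $q+2i\ge6i-1$ and $q\ge4i-1\ge3i$. Summing over components and using $R\le3m$, we get equality throughout. Thus $R=3m$, and every component has $i=1$, $q=3$ and $d_1=d_2=d_3=2$. This says that there are three neurons per frequency, with all factors in the corresponding frequency plane.

\paragraph{The coefficient $\lambda_0$.}
Decompose the input spaces $\R^p$ into frequency planes and constants, and the output space into frequency planes. Consider the derivative of the output table with respect to the three neurons of frequency $\ell$. By Lemma~\ref{lem:extra} and its versions with the factors permuted, each of the triples $v_j\otimes w_j$, $u_j\otimes w_j$ and $u_j\otimes v_j$ is independent.

Variations of $u_j$, $v_j$ and $w_j$ out of the plane therefore contribute ranks $3(p-2)$, $3(p-2)$ and $3(p-3)$. They lie in the blocks $(*,\ell,\ell)$, $(\ell,*,\ell)$ and $(\ell,\ell,*)$, where $*\ne\ell$. These blocks are all distinct, also across frequencies.

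The $18$ variations within the planes map onto the $8$-dimensional block $(\ell,\ell,\ell)$. To see this, note that they include the action of $\mathrm{GL}_2^3$. After complexification the block of $T$ is $e_1^{\otimes3}+e_2^{\otimes3}$ in suitable bases. The tangent space to its orbit contains every $e_a\otimes e_b\otimes e_c$ with two equal indices, and these are all the basis tensors.

The Jacobian thus has rank $m(9p-13)$. The in-plane solutions form a manifold of dimension $10m$ in a parameter space of dimension $m(9p-3)$, so its codimension equals that rank. The error is therefore within constant factors of the distance to this manifold, and $2\lambda_0=m(9p-13)$ at every optimal algorithm. Substituting $k=p$, $M=2m$ and $R=3m$ in \eqref{eq:exact} gives
\[
 2\lambda=6m(N-p)+2m(H-3m)+m(9p-13)=(p-1)(H+3N-5).
\]
The remaining claims of Corollary~\ref{cor:modular} follow from Theorem~\ref{thm:mechanism}. \qed

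\end{document}
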